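# Optimal Inversion of Bloch Ensembles with a Fluctuating Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open-loop pulses of bounded amplitude can compensate the static inhomogeneity of a spin ensemble to any accuracy. We determine what remains possible when the frequency also fluctuates in time. For an amplitude bound $A$ and stationary Gaussian noise with a nonzero, nonincreasing spectral density $S$, set
$$\Psi=\inf_{0<\Lambda\le A}\frac A\Lambda\log\Big(e+\frac A{S(\Lambda)}\Big).$$
We prove that every pulse, of any shape and duration, has mean inversion error at least $e^{-C\Psi}$. A hyperbolic secant pulse has error at most $Ce^{-c\Psi}$ under a low-frequency condition, which holds whenever $S\le A$ and, for each fixed $S$, for all large $A$. The constants are absolute, and static offsets up to $A$ and rf errors up to 50% are allowed. We prove a similar two-sided law for worst-case fluctuations whose size and bandwidth are at most $A$. We also show that under such Gaussian noise no bounded control can store a qubit indefinitely, even if the spectrum has a hard cutoff.

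## I. Introduction

A pulse applied to a sample of spins must work across a range of natural frequencies and rf amplitudes, usually without feedback. When these parameters are constant in time, there is no limit to the accuracy. The Bloch ensemble is approximately controllable, so a long enough pulse of bounded amplitude makes the error as small as desired [1], [2].

Ruths and Li [3] cast the design of such pulses as optimal ensemble control, with robust inversion as the first example. They also studied the accumulation of error along pulse sequences. They then designed pulses for a known time-varying frequency, as a first step toward stochastic fluctuations. This leads to a basic question. If the fluctuation is unknown, can a longer or better pulse still remove its effect, and if not, how small can the error be?

Existing answers either treat the noise perturbatively [4]–[6] or restrict the control to instantaneous $\pi$ pulses, for which the dynamics commute and can be solved exactly [7], [8]. Neither approach bounds the optimum over all pulses. For band-limited noise, a long pulse can suppress the low orders of the perturbation series, and one must rule out cancellations among all the remaining orders.

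In this article we treat all amplitude-bounded pulses, without expanding in the noise. For Gaussian noise with a nonincreasing spectrum, we show that the inversion error has a positive floor independent of the duration. Under a low-frequency condition, we find its exponent up to an absolute factor and show that adiabatic passage attains it. Under the same condition, and when it is large, this exponent also gives the longest time for which a spin can be locked in the transverse plane.

Section II states the problems and Section III evaluates the exponent for common spectra. Section IV develops the estimates, and Section V proves the main results.

## II. Motivation & Theory

### A. Bloch Dynamics with a Fluctuating Frequency

We add an unknown real function $\xi(t)$ to the frequency in the model of [3]:
$$\dot M=h\times M,\qquad h(t)=\big(\epsilon v(t),\ \epsilon u(t),\ \omega+\xi(t)\big).\tag{1}$$
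A pulse is *admissible* if $u,v$ are measurable on some interval $[0,T]$, do not depend on $\xi$, and satisfy $u^2+v^2\le A^2$. Neither its duration nor its bandwidth is restricted.

The static parameters $(\omega,\epsilon)$ are distributed according to an arbitrary probability measure $\mu$ on
$$D=[-A,A]\times[\tfrac12,\tfrac32].$$
Our impossibility results hold at each point of $D$, and our inversion pulses work uniformly on $D$.

Let $X(t)\in SO(3)$ be the propagator of (1). Since the flow is orthogonal, the propagators of two fields satisfy
$$\|X(t)-\tilde X(t)\|\le\int_0^t|h-\tilde h|.\tag{2}$$
We also use the spinor propagator, defined by $i\dot U=\frac12(h\cdot\sigma)U$, where $\sigma$ is the vector of Pauli matrices. The matrix $Z=U^*\sigma_zU$ satisfies
$$Z^*=Z,\qquad Z^2=\mathrm{Id},\qquad \|\dot Z\|=\epsilon\sqrt{u^2+v^2}\le\tfrac32A,\tag{3}$$
whatever $\omega$ and $\xi$ may be. Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

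### B. Optimal Ensemble Control

The *inversion error* is $P=\frac12(1+M_z(T))$, where $M(0)=e_z$.

**Problem 1 (Stochastic Inversion).** Let $\xi$ be a centered stationary Gaussian process with
$$\mathbb E\,\xi(t)\xi(0)=\int_{\mathbb R}S(\nu)e^{i\nu t}d\nu,$$
where $S$ is even, nonincreasing on $(0,\infty)$, and $0<\int S<\infty$. Find
$$\mathcal E=\inf\int_D\mathbb E P\,d\mu,$$
where the infimum is over all admissible pulses of all durations.

The relevant exponent is
$$\Psi=\inf_{0<\Lambda\le A}\Psi_\Lambda,\qquad \Psi_\Lambda=\frac A\Lambda\log\Big(e+\frac A{S(\Lambda)}\Big),\tag{4}$$
with $\Psi_\Lambda=\infty$ if $S(\Lambda)=0$. Note that $1\le\Psi<\infty$. To construct pulses, but not for the impossibility results, we assume
$$\int_0^{A/\Psi}S(\nu)\,d\nu\le\frac{A^2}{\Psi}.\tag{H}$$
Condition (H) holds if $S\le A$. For each fixed $S$ it also holds for all large $A$, since $\Psi=O(A\log A)$.

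**Problem 2 (Worst-Case Inversion).** Let $\mathcal N(\beta,\Lambda)$ be the set of real continuous functions on $\mathbb R$ that are bounded by $\beta$ and have spectrum in $[-\Lambda,\Lambda]$. Find
$$\mathcal E_{\rm w}=\inf\int_D\ \sup_{\xi\in\mathcal N(\beta,\Lambda)}P\ d\mu.$$

**Problem 3 (Storage and Locking).** Let $\xi$ be as in Problem 1. Bound the average fidelity
$$F(T)=\sup\int_D\Big[\frac12+\frac16\,\mathbb E\operatorname{tr}\big(G^{\mathsf T}X(T)\big)\Big]d\mu,$$
where the supremum is over target rotations $G$ and admissible pulses of duration $T$. Also, for $\omega=0$, $\epsilon=1$ and $M(0)=e_x$, find the supremum $T_{\rm lock}$ of the times $T$ for which some admissible pulse keeps $\mathbb EM_x(t)\ge0.99$ on $[0,T]$.

The integrand in $F$ is the mean of $\frac12(1+Gm\cdot X(T)m)$ over the noise and over unit vectors $m$. A classical memory, which keeps $M_z$ and discards the rest, has fidelity $2/3$.

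## III. Examples

Theorem 1 below gives $\log(1/\mathcal E)\asymp\Psi$ as $A\to\infty$ for each fixed spectrum. Minimizing (4) yields the following orders, with implied constants depending on $S$.

| Spectrum $S(\nu)$, $\nu>0$ | Order of $\log(1/\mathcal E)$ |
|---|---|
| Power-law tail, including the Lorentzian | $\log A$ |
| $\exp(-\nu^p)$, $0<p\le1$ | $A^p$ |
| $\exp(-\nu^p)$, $p>1$ | $A(\log A)^{1-1/p}$ |
| Compact support | $A\log A$ |

To lowest order in the noise, a spin locked by a drive of amplitude $A$ relaxes at a rate proportional to $S(A)$. This predicts the first two rows. In the last two rows, the optimal error is eventually larger than every positive power of $S(A)$. In the last row it is positive although $S(A)=0$.

For Problem 2 with $\beta,\Lambda\le A$, the exponent is $(A/\Lambda)\log(eA/\beta)$. The optimal error thus tends to zero in the static limit $\Lambda\to0$, but it is positive for every $\Lambda>0$.

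## IV. Performance Limits

We address three questions.

1. ***Error floor:*** How much error does every pulse incur?
2. ***Attainability:*** Does some pulse come close to this floor?
3. ***Accumulation:*** Must the error grow with time?

The closest earlier result is due to Khodjasteh, Erdélyi and Viola [7]. They consider instantaneous $\pi$ pulses separated by at least $\tau$, under noise of bandwidth $\Lambda$. Using lower bounds for exponential sums on arcs, they obtain a decoupling error floor of the form $e^{-C/(\Lambda\tau)}$, and they ask how much continuous controls could improve on it. We share their idea of deriving a floor from analyticity. Their exact formula for the error is not available for continuous controls, so we use analyticity in the *strength* of the noise instead of its frequency.

Khodjasteh *et al.* [8] show that periodic instantaneous pulses can preserve coherence forever when the spectrum has a hard cutoff. They extend this coherence plateau to finite pulse widths at leading order. Theorem 3 shows that, for the spectra of Problem 1, it must end at any finite amplitude. Lu *et al.* [5] bound from below the first-order sensitivity of amplitude-limited inversion to dephasing noise.

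For attainability we use the pulse of Silver, Joseph and Hoult [9] and Berry's adiabatic iteration [10]. Exponential adiabatic estimates for analytic Hamiltonians are classical [11].

### A. Theoretical Preliminaries

Fix a strictly positive Schwartz function $\chi$ with $\int\chi=1$ and spectrum in $[-1,1]$. To obtain one, square the modulus of a nonzero Schwartz function with spectrum in $[-\frac12,\frac12]$, convolve with a Gaussian, and normalize. The function
$$\phi(t)=\int_0^1\chi(t-x)\,dx$$
has the same properties, and $\phi\le1$ by Fourier inversion. Fix a compact interval $I$ with $\int_I\phi\ge0.99$. A *bump* is a translate of $\phi\mathbf 1_J$, where $J\supset I$ is an interval, possibly $\mathbb R$.

Let $\varphi$ be a bump. Let $Z(t)$, $t\in\mathbb R$, be Hermitian matrices of any size with $Z^2=\mathrm{Id}$, Lipschitz in operator norm with constant $a\ge1$. For $\lambda\in\mathbb C$ define
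$$\partial_tW(t,\lambda)=-\tfrac{i\lambda}2\varphi(t)Z(t)W(t,\lambda),\qquad W(-\infty,\lambda)=\mathrm{Id},$$
and write $W(\lambda)=W(+\infty,\lambda)$. By the Dyson series, $W(\lambda)$ is entire and its $k$th Taylor coefficient has norm at most $2^{-k}/k!$. The differential equation also gives
$$\|W(\lambda)\|\le e^{|\operatorname{Im}\lambda|/2},\qquad W(t,\bar\lambda)^*W(t,\lambda)=\mathrm{Id}.\tag{5}$$
Call a unit vector $\psi$ *balanced* if
$$\Big|\int\varphi\,\langle\psi,Z\psi\rangle\,dt\Big|\le\tfrac12 .$$

The first lemma says that no control can shield a balanced state from a bump of complex strength comparable to $a$.

**Lemma 1 (Complex Sensitivity).** There is an absolute constant $K$ such that, with $R=Ka$, the following holds. If $\psi$ is balanced and $b(\lambda)$ is the component of $W(\lambda)\psi$ orthogonal to $\psi$, then
$$\max_{|\lambda|\le R}\|b(\lambda)\|>\tfrac12.$$

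*Proof.* Translate so that $\varphi=\phi\mathbf 1_J$. Put $y=R/2$, and choose $K$ so large that $y\ge3\cdot10^4$ and $y\varphi\ge200a$ on $I$. Suppose that $\|b\|\le\frac12$ on the disc. We derive incompatible bounds on $W(\pm iy)\psi$.

*(i) Upper bound.* Let $\alpha(\lambda)=\langle\psi,W(\lambda)\psi\rangle$. By (5),
$$\overline{\alpha(\bar\lambda)}\,\alpha(\lambda)=1-\langle b(\bar\lambda),b(\lambda)\rangle,$$
so $\frac34\le|\alpha(\lambda)\alpha(\bar\lambda)|\le\frac54$ on the disc. Hence
$$\theta(\lambda)=\log|\alpha(\lambda)|-\log|\alpha(\bar\lambda)|$$
is harmonic there and odd under conjugation. By (5), $|\theta|\le|\operatorname{Im}\lambda|+1$. Its derivative at $0$ in the imaginary direction is $\int\varphi\langle\psi,Z\psi\rangle$.

Let $g$ be either of the functions $\operatorname{Im}\lambda\pm\theta$. It is harmonic, odd under conjugation, and at least $-1$ on the upper half-disc. Its derivative at $0$ in the imaginary direction is at least $\frac12$, which means that
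$$\frac2\pi\int_0^\pi g(Re^{ix})\sin x\,dx\ge\frac R2=y.$$
Poisson's formula and oddness give $g(iy)=\int_0^\pi k(x)g(Re^{ix})\,dx$, where
$$k(x)=\frac3{4\pi}\,\frac{\sin x}{\frac{25}{16}-\sin^2x}\ge\frac{12}{25\pi}\sin x,\qquad\int_0^\pi k\le1.$$
Since $g+1\ge0$ on the upper semicircle,
$$g(iy)+1\ge\int_0^\pi k(x)\big(g(Re^{ix})+1\big)dx\ge0.24\,y.$$
Using both signs, we get $|\theta(iy)|\le0.76y+1$. Since $|\alpha(\pm iy)|^2\le\frac54e^{|\theta(iy)|}$, it follows that
$$\|W(\pm iy)\psi\|\le3e^{0.38y}.\tag{6}$$

*(ii) Lower bound.* Put $\psi_\pm(t)=W(t,\pm iy)\psi$ and
$$q_\pm=\pm\frac{\langle\psi_\pm,Z\psi_\pm\rangle}{\|\psi_\pm\|^2}\in[-1,1].$$
Differentiating and using $Z^2=\mathrm{Id}$, we obtain almost everywhere
$$\frac d{dt}\log\|\psi_\pm\|=\frac y2\varphi q_\pm,\qquad \dot q_\pm\ge y\varphi(1-q_\pm^2)-a.$$
By (5), $\langle\psi_-,\psi_+\rangle=1$. Hence $\|\psi_-\|\|\psi_+\|\ge1$, that is,
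$$\int_{-\infty}^t\varphi\,(q_++q_-)\ge0\quad\text{for all }t.$$

Choose $t_1\in I$ with $\int_{-\infty}^{t_1}\varphi=0.03$. At most $0.01$ of this mass lies outside $I$. So $q_++q_-\ge-1$ at some point of $I\cap(-\infty,t_1]$. At that point one of the two functions, call it $q$, is at least $-\frac12$.

On $I$ we have $\dot q\ge y\varphi/200$ whenever $|q|\le0.99$. Thus $q$ reaches $0.99$ after a further $\varphi$-mass of at most $300/y\le0.01$. It then stays at or above $0.99$ on the rest of $I$, which has mass at least $0.95$. Therefore
$$\int\varphi q\ge0.99\cdot0.95-0.05>0.88.$$
For one choice of sign we get $\|W(\pm iy)\psi\|\ge e^{0.44y}$, which contradicts (6). ∎

We now return from large complex strengths to small real ones.

**Proposition 1 (Real Sensitivity).** Let $\psi$ be balanced, let $\psi_1$ be any unit vector, and put $p(\lambda)=1-|\langle\psi_1,W(\lambda)\psi\rangle|^2$ for real $\lambda$. Then
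$$\frac1{2r}\int_{-r}^rp(\lambda)\,d\lambda\ge\Big(\frac r{eR}\Big)^{CR}\qquad(0<r\le R).\tag{7}$$
If $\lambda$ is a centered Gaussian variable with variance $s^2\in(0,R]$, then
$$\mathbb E\,p(\lambda)\ge\gamma:=\Big(\frac{s^2}{eR}\Big)^{CR}.\tag{8}$$

*Proof.* Let $\Pi$ and $\Pi_1$ be the orthogonal projections onto $\psi$ and $\psi_1$. Put $f(\lambda)=(\mathrm{Id}-\Pi_1)W(\lambda)\psi$, so that $p=\|f\|^2$ on $\mathbb R$. We have
$$b=f+(\Pi_1-\Pi)W\psi,\qquad \|\Pi_1-\Pi\|=\|f(0)\|.$$
Lemma 1 and (5) give $(1+e^{R/2})\max_{|\lambda|\le R}\|f\|>\frac12$. Hence the component $g$ of $f$ along some fixed unit vector satisfies $\max_{|\lambda|\le R}|g|\ge e^{-R}$.

Let $g_N$ be the Taylor polynomial of $g$ of degree $N=\lceil20R\rceil$. For $|\lambda|\le\rho\le R$,
$$|g-g_N|\le\sum_{k>N}\Big(\frac{e\rho}{2k}\Big)^k\le\Big(\frac\rho{14R}\Big)^N.$$
Write $\|g\|_r$ for the root mean square of $g$ on $[-r,r]$. Apply the polynomial inequality (B1) of Appendix B to $g_N$, and use the last bound with $\rho=R$ and with $\rho=r$. This gives
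$$e^{-R}\le(N+1)\Big(\frac{3R}r\Big)^N\|g\|_r+14^{-N}+(N+1)\Big(\frac3{14}\Big)^N.$$
The last two terms sum to less than $e^{-R}/2$, and (7) follows.

For (8), take $r=s\sqrt R$. On $[-r,r]$ the Gaussian density is at least $e^{-R/2}/(2r)$. ∎

### B. The Error Floor

Fix $(\omega,\epsilon)\in D$, an admissible pulse, and $\Lambda\in(0,A]$. In this subsection we measure time in units of $1/\Lambda$. Then (3) holds with Lipschitz constant $a=3A/(2\Lambda)$, and $R=Ka$.

For $w\in L^1[0,T]$, let $M(t;w)$ be the solution with $\xi=w$ and $M(0)=e_z$, extended as a constant on each side of $[0,T]$. Let $P(w)$ be its inversion error, and put
$$m(\tau;w)=\int\phi(t-\tau)M_z(t;w)\,dt.$$

**Lemma 2.** If $|m(\tau;w)|\le\frac12$, then (7) and (8) hold for $p(\lambda)=P\big(w+\lambda\phi(\cdot-\tau)\big)$.

*Proof.* Let $U_\lambda$ be the spinor propagator for $w+\lambda\phi(\cdot-\tau)$. Take $Z=U_0^*\sigma_zU_0$, extended as a constant on each side of $[0,T]$, and take $\varphi=\phi(\cdot-\tau)$. By hypothesis the spin-up vector $\psi$ is balanced.

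If $m_-$ and $m_+$ are the masses of $\varphi$ before $0$ and after $T$, then
$$U_0(T)W(\lambda)=e^{-i\lambda m_+\sigma_z/2}\,U_\lambda(T)\,e^{-i\lambda m_-\sigma_z/2}.$$
For real $\lambda$, the outer factors do not change the transition probability. Apply Proposition 1 with $\psi_1$ equal to $U_0(T)^*$ applied to the spin-down vector. ∎

For Gaussian noise there is a further difficulty. The time at which the spin is balanced is random, and a union bound over its possible values would lose a factor of $T$. We avoid this by revealing the noise gradually and using a stopping time.

Suppose $S(\Lambda)>0$, and set
$$s^2=\min\{S(\Lambda)/\Lambda,\ R\}.$$
Then the constant in (8) satisfies $\gamma\ge e^{-C\Psi_\Lambda}$. In the present units the spectral density is $S(\Lambda\nu)/\Lambda$, which is at least $s^2$ on $[-1,1]$.

For a two-sided Brownian motion $B$, the process $s\int\chi(t-x)\,dB_x$ has spectral density $s^2|\hat\chi|^2/2\pi$. This is at most $s^2/2\pi$ and vanishes outside $[-1,1]$. We may therefore realize the noise as
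$$\xi(t)=\xi_0(t)+s\int_{\mathbb R}\chi(t-x)\,dB_x,\tag{9}$$
with $\xi_0$ stationary, Gaussian and independent of $B$.

**Proposition 2 (Error Floor).** In Problem 1, every admissible pulse has $\mathbb EP\ge e^{-C\Psi_\Lambda}$ at every point of $D$.

*Proof.* We may assume $\mathbb EP<\frac14$. Then $M_z(T;\xi)<0$ with probability at least $\frac12$.

*(i) The stopping time.* Choose $\tau_0$ with $\int_0^\infty\phi(t-\tau_0)\,dt<\frac12$. Then $m(\tau_0;w)>0$ for every $w$. For $\tau\ge\tau_0$ put
$$w_\tau=\xi_0+s\int_{-\infty}^\tau\chi(\cdot-x)\,dB_x.$$
Integration by parts shows that, almost surely, $w_\tau$ is continuous in $\tau$ with values in $L^1[0,T]$ and tends to $\xi$ as $\tau\to\infty$.

So the process $m(\tau;w_\tau)$ is continuous, starts positive, and tends to $M_z(T;\xi)$. It is adapted to the filtration $\mathcal F_\tau$ generated by $\xi_0$ and the increments of $B$ up to time $\tau$. Its first zero $\tau_*$ is a stopping time, and $\Pr(\tau_*<\infty)\ge\frac12$.

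*(ii) The unrevealed noise.* Condition on $\tau_*<\infty$. By the strong Markov property, $\tilde B_x=B_{\tau_*+x}-B_{\tau_*}$ is a Brownian motion independent of $\mathcal F_{\tau_*}$. The process $B^\circ_x=\tilde B_x-\min(x,1)\tilde B_1$ is independent of $\tilde B_1$. We have
$$\xi=w_{\tau_*}+\zeta+s\tilde B_1\,\phi(\cdot-\tau_*),\qquad \zeta(\tau_*+t)=s\int_0^\infty\chi'(t-x)B^\circ_x\,dx.$$
Put $\Phi(t)=\int_t^\infty\phi$. Since $m(\tau_*;w_{\tau_*})=0$, inequality (2) gives
$$|m(\tau_*;w_{\tau_*}+\zeta)|\le\int\Phi(t)|\zeta(\tau_*+t)|\,dt\le Cs\int_0^\infty\frac{|B^\circ_x|}{(1+x)^4}\,dx.$$
For the last step, split the $t$ integral at $x/2$ and use the rapid decay of $\chi'$ and of $\Phi$ at $+\infty$.

Let $\eta=c/s$ with $c$ small. The right side is then at most $\frac12$ on the event
$$\mathcal G=\{|B^\circ_x|\le2\eta(1+x)^2\text{ for all }x\ge0\}.$$
This event occurs whenever $\sup_{k\le x\le k+1}|\tilde B_x-\tilde B_k|\le\eta(k+1)$ for all integers $k\ge0$. By independence of increments and (B3),
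$$\Pr(\mathcal G)\ge\prod_{k\ge0}e^{-C/(\eta^2(k+1)^2)}\ge e^{-Cs^2}\ge e^{-CR}.$$

*(iii) Conclusion.* Condition on $\mathcal F_{\tau_*}$ and $B^\circ$. The variable $s\tilde B_1$ is still centered Gaussian with variance $s^2$. On $\mathcal G$, Lemma 2 applies with $w=w_{\tau_*}+\zeta$. Hence
$$\mathbb EP\ge\tfrac12e^{-CR}\gamma\ge e^{-C\Psi_\Lambda}.\qquad∎$$

### C. Attainability

In this subsection we choose units with $A=1$. Let $V_d$ be the set of complex numbers within distance $d$ of $[0,T]$. The subscript $\perp$ denotes the $x,y$ part of a vector. The following form of the adiabatic theorem is proved in Appendix A.

**Lemma 3 (Adiabatic Following).** There is an absolute constant $d_0\ge1$ with the following property. Let $d\ge d_0$ and $0<\varrho\le\frac1{20}$. Let $h$ be real on $[0,T]$ and holomorphic near $V_d$, with
$$|h(t)|\ge\tfrac25,\qquad|h(z)-h(t)|\le\varrho\qquad(t\in[0,T],\ |z-t|\le d).$$
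Then there is a smooth unit vector $n(t)$ on $[0,T]$ with $n\cdot h>0$ and
$$|\dot n-h\times n|\le Ce^{-cd},\qquad\Big|n-\frac h{|h|}\Big|\le C\varrho,\qquad|n_\perp(t)|\le C\sup_{|z-t|\le d}|h_\perp(z)|.$$

For $d\ge d_0$, put $T=2000d^2$ and $x=(t-T/2)/(1000d)\in[-d,d]$. The hyperbolic secant pulse is
$$v+iu=e^{i\vartheta(t)}\operatorname{sech}x,\qquad\dot\vartheta=5\tanh x.\tag{10}$$

**Proposition 3 (Attainability).** Suppose that $\xi$ is holomorphic near $V_d$, and that $|\xi(t)|\le1$ and $|\xi(z)-\xi(t)|\le\frac1{40}$ for $t\in[0,T]$ and $|z-t|\le d$. Then the pulse (10) has $P\le Ce^{-cd}$ throughout $D$.

*Proof.* Pass to the frame rotated by $\vartheta$ about $e_z$. This leaves $M_z$ unchanged, and the field becomes
$$h=(\epsilon\operatorname{sech}x,\ 0,\ \omega+\xi-5\tanh x).$$
If $|\tanh x|\ge\frac12$, then $|h_z|\ge\frac12$. Otherwise $h_x\ge\sqrt3/4>\frac25$. The derivatives of $\operatorname{sech}$ and $\tanh$ are bounded by $2$ for $|\operatorname{Im}x|\le10^{-3}$. So Lemma 3 applies with $\varrho=\frac1{20}$.

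Within distance $d$ of either endpoint, $|h_\perp|\le Ce^{-d}$. Also $h_z(0)\ge\frac12$ and $h_z(T)\le-\frac12$. Hence $n(0)$ and $n(T)$ lie within $Ce^{-d}$ of $e_z$ and $-e_z$, respectively. Variation of constants for the orthogonal flow gives
$$|M(T)+e_z|\le Ce^{-d}+CTe^{-cd}.$$
The factor $T=2000d^2$ is absorbed by decreasing $c$. ∎

Gaussian noise need not be analytic, but its nonanalytic part has little effect.

**Lemma 4 (Splitting the Noise).** Assume (H), and suppose that $d=\Psi/12\ge d_0$. Let $\xi_{\rm lo}$ be the spectral component of $\xi$ in $[-1,1]$, which is almost surely entire.

(a) For all $T,\varrho>0$,
$$\Pr\Big(\sup_{V_d}|\xi_{\rm lo}|>\varrho\Big)\le2(1+T/d)\,e^{-c\varrho^2\Psi}.$$

(b) For any admissible pulse and any initial unit vector, the solutions $M$ and $M^{\rm lo}$ driven by $\xi$ and $\xi_{\rm lo}$ satisfy
$$\mathbb E|M(t)-M^{\rm lo}(t)|\le C(1+t)e^{-\Psi/2}.$$

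*Proof.* By (4), $e+1/S(\nu)\ge e^{\Psi\nu}$ for $0<\nu\le1$. Hence $S(\nu)\le2e^{-\Psi\nu}$ on $[2/\Psi,1]$. By (H) and monotonicity, $\int_0^{2/\Psi}S\le2/\Psi$.

(a) For $|\operatorname{Im}z|\le3d$, these bounds give
$$\mathbb E|\xi_{\rm lo}(z)|^2\le2\int_0^1S(\nu)e^{\Psi\nu/2}d\nu\le C/\Psi.$$
Let $Y$ be the supremum of $|\xi_{\rm lo}|$ on a disc of radius $2d$ with real center. By Cauchy's formula, $Y$ is at most three times the mean of $|\xi_{\rm lo}|$ on the concentric circle of radius $3d$. The real and imaginary parts of $\xi_{\rm lo}(z)$ are centered Gaussians, so Jensen's inequality gives $\mathbb Ee^{c\Psi Y^2}\le2$. Cover $V_d$ by at most $1+T/d$ such discs and apply Markov's inequality.

(b) The phase $\Theta(t)=\int_0^t(\xi-\xi_{\rm lo})$ satisfies
$$\mathbb E\,\Theta(t)^2\le\int_{|\nu|>1}\frac{4S(\nu)}{\nu^2}d\nu\le8S(1)\le16e^{-\Psi}.$$
Rotating the frame by $\Theta$ about $e_z$ removes $\xi-\xi_{\rm lo}$ from (1) and changes $h_\perp$ by at most $\frac32|\Theta|$. By (2),
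$$|M(t)-M^{\rm lo}(t)|\le|\Theta(t)|+\tfrac32\int_0^t|\Theta|.$$
Take expectations. ∎

## V. Main Result

**Theorem 1 (Stochastic Inversion).** In Problem 1, $\mathcal E\ge e^{-C\Psi}$ for every $A>0$. If (H) holds, then
$$e^{-C\Psi}\le\mathcal E\le Ce^{-c\Psi}.$$
The upper bound is achieved, uniformly on $D$, by a hyperbolic secant pulse of duration at most $C\Psi^2/A$.

*Proof.* For the lower bound, optimize Proposition 2 over $\Lambda$ and integrate over $D$.

For the upper bound, take $A=1$, since $\Psi$ and (H) are invariant under a change of time unit. If $\Psi<12d_0$, the claim follows from $P\le1$ by enlarging $C$. Otherwise use (10) with $d=\Psi/12$. By Lemma 4(a) with $\varrho=\frac1{80}$, Proposition 3 applies to $\xi_{\rm lo}$ outside an event of probability at most $C\Psi e^{-c\Psi}$. With Lemma 4(b), this gives
$$\mathbb EP\le Ce^{-c\Psi}+C\Psi e^{-c\Psi}+C\Psi^2e^{-\Psi/2}.$$
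Decreasing $c$ gives the result. ∎

**Theorem 2 (Worst-Case Inversion).** Let $0<\beta\le A$ and $0<\Lambda\le A$. In Problem 2,
$$\Big(\frac\beta{eA}\Big)^{CA/\Lambda}\le\mathcal E_{\rm w}\le C\Big(\frac\beta{eA}\Big)^{cA/\Lambda}.$$

*Proof.* For the lower bound, use the units of Section IV-B. We may assume that the noiseless error satisfies $P(0)<\frac12$. As $\tau$ runs over $\mathbb R$, the function $m(\tau;0)$ passes continuously from $1$ to $M_z(T;0)<0$, so it vanishes at some $\tau$. The fluctuation $\lambda\phi(\cdot-\tau)$ is allowed whenever $|\lambda|\le r=\beta/\Lambda$. Lemma 2 and (7) give the bound.

For the upper bound, take $A=1$ and
$$d=\Lambda^{-1}\log\Big(1+\frac1{40\beta}\Big)\ge c\Lambda^{-1}\log(e/\beta).$$
The claim is trivial if $d<d_0$. Otherwise (B2) and Taylor's series give
$$|\xi(z)-\xi(t)|\le\beta(e^{\Lambda d}-1)=\tfrac1{40}\qquad(|z-t|\le d),$$
and Proposition 3 applies. ∎

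**Theorem 3 (Accumulation).** In Problem 3, for all $A,T>0$,
$$F(T)\le\frac23+\frac{e^{C\Psi}}{\sqrt{AT}}\qquad\text{and}\qquad AT_{\rm lock}\le e^{C\Psi}.$$
If (H) holds and $\Psi\ge C$, then a constant drive gives $AT_{\rm lock}\ge e^{c\Psi}$.

*Proof.* In parts (i)–(iii), fix $\Lambda$ with $\Psi_\Lambda\le2\Psi$ and use the units of Section IV-B. We may assume that the rescaled duration $T$ exceeds a large absolute constant, since both upper bounds are otherwise trivial.

*(i) Independent blocks.* Divide $[0,T]$ into $N=\lfloor\sqrt T\rfloor$ equal blocks $J_j$ with midpoints $t_j$. With $B$ as in (9), put $\lambda_j=s(B_{t_j+1}-B_{t_j})$. These are independent Gaussians of variance $s^2$, and
$$\xi=\xi_1+\sum_j\lambda_j\phi(\cdot-t_j),$$
where $\xi_1$ is independent of all the $\lambda_j$.

Restrict each $\phi(\cdot-t_j)$ to its own block. The discarded mass is at most $C/T$ per block. By (2), this changes $X(t)$ by at most $Cs/\sqrt T$ in mean, uniformly in $t$.

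Now condition on $\xi_1$. The block propagators $X_j$ of the truncated model are independent. Let $Q_j$ be their conditional means, so $\|Q_j\|\le1$. When $\lambda_j=0$, the integral $\int_{J_j}\phi(t-t_j)M_z\,dt$ is a linear function $\rho_j\cdot m$ of the state $m$ entering the block. The vector $\rho_j$ depends only on $\xi_1$.

For unit vectors $m,m_1$ with $|\rho_j\cdot m|\le\frac12$, inequality (8) says that $\frac12(1-m_1\cdot Q_jm)\ge\gamma$. Therefore
$$|Q_jm|\le(1-2\gamma)|m|\quad\text{whenever}\quad|\rho_j\cdot m|\le\tfrac12|m|.\tag{11}$$

*(ii) Storage.* Inequality (11) holds on a plane, so the second singular value of $Q_j$ is at most $1-2\gamma$. The product of the two largest singular values is submultiplicative. Hence the two smaller singular values of $Q=Q_N\cdots Q_1$ are at most
$$(1-2\gamma)^{N/2}\le\frac1{\gamma N}.$$
It follows that $\operatorname{tr}(G^{\mathsf T}Q)\le1+2/(\gamma N)$ for every rotation $G$. Averaging over $\xi_1$ and $\mu$ gives
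$$F\le\frac23+\frac{C(\gamma^{-1}+s)}{\sqrt T}.$$
Restoring the time unit proves the first assertion.

*(iii) Locking cannot last longer.* Suppose that $\mathbb EM_x\ge0.99$ on $[0,T]$ and that $T\ge Cs^2$, so that the truncation error is at most $0.01$.

The process $\xi_0$ in (9) has enough spectral density to contain an independent copy of the Brownian term. So, for each $j$, the noise $\xi$ is the sum of $(\lambda_j+\lambda_j')\phi(\cdot-t_j)$ and a process independent of $(\lambda_j,\lambda_j')$, where $\lambda_j'$ is an independent copy of $\lambda_j$. The density of $\lambda_j'$ is at most $\sqrt2$ times that of $\lambda_j+\lambda_j'$. Thus, in the truncated model with $\lambda_j$ set to zero,
$$\mathbb E|M_z(t)|\le\sqrt{2(1-0.99^2)}+0.01\le0.21.$$

Put $\bar m_j=Q_j\cdots Q_1e_x$ and $\bar m_0=e_x$. The last bound gives $\mathbb E|\rho_j\cdot\bar m_{j-1}|\le0.21$. Also, $|\bar m_j|$ is nonincreasing in $j$, and $\mathbb E|\bar m_N|\ge0.98$. By Markov's inequality, with probability at least $1-0.525-0.1>\frac13$ we have both
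$$|\rho_j\cdot\bar m_{j-1}|\le0.4\qquad\text{and}\qquad|\bar m_{j-1}|\ge0.8.$$
On this event (11) applies, so
$$\mathbb E|\bar m_j|\le\mathbb E|\bar m_{j-1}|-\gamma/3.$$
Hence $N\le3/\gamma$. In all cases $T\le C(\gamma^{-1}+s)^2$, which proves the second assertion.

*(iv) A constant drive.* Take $A=1$, $v=1$, $u=0$ and $d=\Psi/12$. On the event $\sup_{V_d}|\xi_{\rm lo}|\le\varrho/2$, Lemma 3 applies to $h=(1,0,\xi_{\rm lo})$. Together with Lemma 4, it gives for $t\le T$
$$\mathbb E|M(t)-e_x|\le C\varrho+C(1+T)\big(e^{-c\Psi}+e^{-c\varrho^2\Psi}\big).$$
Fix $\varrho$ so that the first term is at most $0.005$. The second term is then at most $0.005$ for $T=e^{c'\Psi}$, provided $c'$ is a small absolute constant and $\Psi$ is large. ∎

**Remark 1 (Excitation).** The lower bound of Theorem 1 also holds for a transfer from $e_z$ to a transverse unit vector $m$, with error $\frac14|M(T)-m|^2$.

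To see this, fix $(\omega,\epsilon)$ and remove $\omega$ by a rotating frame. Follow the pulse by its time reverse. The second propagator $\tilde X$ has the law of $\Sigma X^{-1}\Sigma$, where $\Sigma=\operatorname{diag}(1,1,-1)$. In the inequality
$$|\tilde XXe_z+e_z|\le|Xe_z-m|+|\tilde Xm+e_z|,$$
the two terms on the right thus have the same law. So the mean inversion error of the doubled pulse is at most four times the mean excitation error.

**Remark 2 (Coupled Systems).** Lemma 1 does not depend on the dimension. Consider any finite-dimensional Hamiltonian $H(t)+\frac12\xi(t)Z_0$, where $Z_0$ is a Hermitian involution and $\|[H(t),Z_0]\|\le A$. The proof of Proposition 2 applies with $\langle Z_0\rangle$ in place of $M_z$. It gives the floor $e^{-C\Psi}$ for the mean infidelity of a transfer between prescribed pure states in opposite eigenspaces of $Z_0$.

That proof uses only a lower bound for $S$ on $[-\Lambda,\Lambda]$. It is also unaffected by additional independent frequency noise with locally integrable paths, Gaussian or not.

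## VI. Conclusion

With bounded open-loop control, the arbitrary accuracy available for static Bloch ensembles is lost under every fluctuation model considered here, however weak or slow. Under (H), or for $\beta,\Lambda\le A$ in the worst-case model, adiabatic passage is optimal up to an absolute factor in the error exponent. Under Gaussian noise with a nonincreasing spectrum, errors must also accumulate until the storage fidelity is no better than classical.

Several questions remain open. The constants in the two exponents do not match, and we have not determined the exponent when (H) fails. The time scale in Theorem 3 is shown to be sharp for locking one state, but not for storing an arbitrary one. Random telegraph noise on its own, which is mentioned in [3], is not Gaussian and is not covered.

## Appendix A: Proof of Lemma 3

Let $\mathcal U(p)=p/\sqrt{p\cdot p}$, with the complex bilinear product and the principal square root. If $h_0$ is real, $|h_0|\ge\frac25$ and $|p-h_0|\le\frac1{10}$, then
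$$\Big|\frac{p\cdot p}{|h_0|^2}-1\Big|\le\frac9{16}.$$
So there is an absolute constant $L\ge1$ such that, on every such ball, $\mathcal U$ is holomorphic, bounded by $L$ and $L$-Lipschitz, and satisfies $|\mathcal U(p)_\perp|\le L|p_\perp|$.

Put $\delta=20L^2$, $d_0=2\delta$ and $k_*=\lfloor d/\delta\rfloor-1$. Define
$$q_0=0,\qquad n_k=\mathcal U(h-q_k),\qquad q_{k+1}=n_k\times\dot n_k.$$
Fix $t\in[0,T]$, and let $\|\cdot\|_k$ be the supremum norm on the disc $|z-t|\le d-k\delta$.

Suppose $\|q_k\|_k\le\varrho$, where $k\le k_*$. Then $n_k$ is well defined on the $k$th disc, and $\|n_k-\mathcal U(h(t))\|_k\le2L\varrho$. Cauchy's estimate gives $\|q_{k+1}\|_{k+1}\le2L^2\varrho/\delta\le\varrho$, so the induction continues. Since $2L^2/\delta=\frac1{10}$, Cauchy's estimate and bilinearity also give
$$\|q_{k+1}-q_k\|_{k+1}\le\tfrac1{10}\|q_k-q_{k-1}\|_k\qquad(k\ge1),$$
$$\|(q_{k+1})_\perp\|_{k+1}\le\tfrac1{10}\big(\|h_\perp\|_0+\|(q_k)_\perp\|_k\big).$$
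Hence $\|q_{k+1}-q_k\|_{k+1}\le10^{-k}$ and $\|(n_k)_\perp\|_k\le2L\|h_\perp\|_0$.

On $[0,T]$, $n_k$ is a real unit vector, and $n_k\cdot h>0$ because $|q_k|<|h|$. We have $h\times n_k=q_k\times n_k$ and $\dot n_k=q_{k+1}\times n_k$. Therefore
$$\dot n_k-h\times n_k=(q_{k+1}-q_k)\times n_k.$$
Take $n=n_{k_*}$. ∎

## Appendix B: Classical Inequalities

**(B1)** If $g$ is a complex polynomial of degree at most $N$ and $0<r\le R$, then
$$\max_{|\lambda|\le R}|g|\le(N+1)\Big(\frac{3R}r\Big)^N\Big(\frac1{2r}\int_{-r}^r|g|^2\Big)^{1/2}.$$
Indeed, scale to $r=1$. The Legendre expansion bounds $\max_{[-1,1]}|g|$ by $N+1$ times the root mean square. Bernstein's growth inequality [12] gives $|g(z)|\le(2|z|+1)^N\max_{[-1,1]}|g|$.

**(B2)** Every $\xi\in\mathcal N(\beta,\Lambda)$ extends to an entire function and satisfies $|\xi^{(k)}|\le\beta\Lambda^k$ on $\mathbb R$. This is Bernstein's inequality [13].

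**(B3)** Standard Brownian motion satisfies $\Pr(\sup_{[0,1]}|B|\le x)\ge e^{-C/x^2}$ for all $x>0$. For $x\le2$ this follows from the classical small-ball estimate [14]. For $x\ge2$ it follows from Kolmogorov's maximal inequality.
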